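# Improving the Linear Law of TCP Throughput: Optimal Friendly Senders with Random Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.**

*This report asks how much of the throughput loss in Zaragoza's linear law can be avoided by changing the congestion control rule. The setting is idealized. (i) One paced sender transmits at most $W_R$ packets per round trip, where $W_R$ is the receiver window. (ii) Packets are dropped independently with probability $p$. (iii) Feedback is immediate, and retransmissions and timeouts are not modeled. (iv) The sender is arbitrary but friendly: however the drop probability varies, its expected lead over the square root law never exceeds a fixed slack. Idealized TCP is friendly with constant $\sqrt2$ and a slack of $W_R/2$ round trips. Under the linear law it loses a fraction of about $\lambda=pW_R^2/8$ of its maximum rate. We prove matching lower bounds and constructions. (a) With the same constant and slack, the least possible loss is $(1+o(1))\,\lambda^4\ln^3(1/\lambda)/6$ as $\lambda\to0$ and $W_R\to\infty$. (b) With a slack of $mW_R/8$, $m\ge1$, the loss for small $\lambda$ has order $\lambda^{\lfloor m\rfloor}$, times $\ln^{m-1}(1/\lambda)$ when $m$ is an integer. (c) For fixed $p$ and large $m$, the loss is asymptotic to $(1-p)/(2m)$ where the window limit meets the square root law. Elsewhere below $\lambda=1$ it is exponentially small, with an exponent that we determine. It vanishes exactly when $\lambda\ge1$. (d) One sender, which is not told $p$, is optimal for every $p$.*

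***Contents.*** 1. Introduction. 2. Related work. 3. Definitions. 4. Optimal send rate with rare drops. 5. Optimal send rate at any drop probability. 6. Comparison with the linear law. 7. Conclusion.

## 1. Introduction

Zaragoza [1] divides the behavior of a long TCP connection under random drops into a linear, a square root and a timeout regime. In the first of these, on an unsaturated path, the number of packets sent per round trip is

$$W_{\rm eff}=W_R\Big[1-\frac{W_R}{4}\Big(1+\frac{W_R}{2}\Big)p\Big],\qquad p\le p_{\max}=\frac{2}{W_R^2}.\tag{1}$$

In this range the square root law $W_{\rm eff}=c/\sqrt p$, with $c=\sqrt2$, would permit the full window. The loss in (1) therefore comes from reacting to drops that do not signal congestion. The analysis of non-standard senders is left open in [1]. We ask how small the loss can be for *any* sender.

The question needs a requirement on transients. Without one, a sender could estimate $p$ from its whole past, send at $\min(W_R,c/\sqrt p)$, and take arbitrarily long to notice congestion. We require that the sender never get more than a fixed time, its *slack*, ahead of the square root law in expectation. All results concern the idealized model of section 3.1.

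Our contributions are the following.

(i) We calibrate the requirement. Idealized TCP meets it with $c=\sqrt2$ and a slack of $W_R/2$ round trips. This is asymptotically the lead that an unrestricted TCP connection with current window $W_R$ can gain (section 3.3).

(ii) We find what replaces (1). With that constant and slack, and with $\lambda=pW_R^2/8$, the best friendly sender has

$$W_{\rm eff}=W_R\Big[1-(1+o(1))\,\frac{\lambda^4\ln^3(1/\lambda)}{6}\Big]\qquad(\lambda\to0,\ W_R\to\infty).\tag{2}$$

For fixed $W_R\ge4$, the loss has order $p^4\ln^3(1/p)$. Each further $W_R/8$ round trips of slack buys one more power of $p$ (section 4).

(iii) For fixed $p$ and large slack, we determine the least loss up to a constant factor. At $p_{\max}$ we obtain the constant as well (section 5).

(iv) We show that the optimum does not require knowledge of $p$ (section 5.5).

Section 2 reviews earlier work. Section 6 compares the results with (1) and states their limits.

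We use the following abbreviations and notations.

> RTT, round trip time, which is constant.
> AIMD, additive increase and multiplicative decrease.
> $q=1-p$, with $0<p<1$.
> $\xi$, the indicator that a packet is dropped.
> $x_+=\max(x,0)$.
> To *clip* a number to an interval is to replace it by the nearest point of the interval.

## 2. Related work

Mathis *et al.* [2] derive the square root law with $c=\sqrt{3/2}$ for periodic drops. Padhye *et al.* [3] add timeouts and a maximum window. For independent drops, Ott *et al.* [4] and Dumas *et al.* [5] obtain $c\approx1.31$, and [5] also treats a maximum window. The value $\sqrt2$ is that of fluid models such as [6]. Like [1], these papers evaluate one given rule.

Floyd and Fall [7] use the square root law as a test of friendliness. Generalized AIMD [8] and the equation-based protocol TFRC [9] are designed to meet it while reacting more gently than TCP. A rule that averages several loss intervals, as TFRC does, can ignore an isolated drop when it runs at its maximum rate. The mere absence of a linear term is therefore not new.

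The closest works are those of Bansal *et al.* [10] and Yang *et al.* [11]. They compare the responsiveness and smoothness of particular friendly protocols when conditions change. Vojnović and Le Boudec [12] study when an equation-based sender stays below its formula in the long run. We know of no earlier bound on the window-limited loss that holds for all senders, and of no optimal sender.

Our methods have sources outside TCP modeling. The credit of Lemma 1 is the promised value of dynamic contract theory [13]. Biais *et al.* [14] use it for an agent who is penalized at each rare accident. The clipped likelihood ratio in the lower bounds adapts Page's change detection statistic [15], whose optimality is due to Moustakides [16]. The sender of section 5.1 is a leaky bucket [17] applied to drops, and its analysis uses the classical Cramér–Lundberg exponent. The proofs below do not depend on results of these papers.

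## 3. Definitions

### 3.1 Senders and friendliness

A *history* $\omega$ is a finite binary word giving the fates of the packets sent so far, with 1 for a drop. A *sender* is any function $t(\omega)\ge1/W_R$. It gives the gap, in RTTs, before the next packet. A window $w$ corresponds to a gap $1/w$. Memory and computation are unrestricted.

Let $T_n$ be the sum of the first $n$ gaps. Under independent drops with probability $p$, the send rate is

$$W_{\rm eff}=\limsup_{n\to\infty}\, n/E[T_n].$$

A *drop rule* assigns to each history the probability $r(\omega)\in[0,1]$ that the next packet is dropped. A flow that followed the square root law exactly would use the gap $\sqrt r/c$.

**Definition.** A sender is *$(c,B)$-friendly* if, starting from any history, for every drop rule and every bounded stopping time $\sigma\ge0$,

$$E\sum_{i<\sigma}\Big(\frac{\sqrt{r_i}}{c}-t_i\Big)\le B.\tag{3}$$

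Here $r_i$ and $t_i$ are the values after $i$ further packets. We call the sum the *lead* and $B$ the *slack*.

NOTE: Randomized senders gain nothing. Averaging each gap over the private coins preserves both (3) and $E[T_n]$.

### 3.2 Units, credits and averages

Put

$$\varepsilon=\frac{4c^2}{W_R^2},\qquad \lambda=\frac p\varepsilon,\qquad m=\frac{4c^2B}{W_R},\qquad L=\ln\frac1\lambda .$$

**We assume throughout that $\varepsilon\le1/2$ and $m\ge1$.** For $c=\sqrt2$, the first condition means $W_R\ge4$. For this $c$ we also have $\lambda=pW_R^2/8$, and $p_{\max}$ corresponds to $\lambda=1/4$.

Except in section 3.3, the time unit is $W_R/(4c^2)$ RTTs. The minimum gap is then $\varepsilon$, the gap of the square root law is $2\sqrt{\varepsilon r}$, and the slack is $m$. Write

$$u=\frac{W_R}{W_{\rm eff}}=\liminf_{n\to\infty}\frac{E[T_n]}{n\varepsilon}.$$

Every friendly sender has $u\ge\max(1,2\sqrt\lambda)$. The two terms are equal at the *knee* $\lambda=1/4$. Let $u^*$ be the infimum of $u$ over all $(c,B)$-friendly senders. We define the *unavoidable loss* $\ell$ by

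$$u^*=\max(1,2\sqrt\lambda)+\ell .$$

For $\lambda\le1/4$, the optimal send rate is thus $W_R/(1+\ell)$. Clearly $\ell$ is nonincreasing in $m$.

**Lemma 1.** *A sender is friendly if and only if there is a "credit" $V(\omega)\in[0,m]$ such that, for all $\omega$ and all $r\in[0,1]$,*

$$t(\omega)+V(\omega)\ge2\sqrt{\varepsilon r}+rV(\omega1)+(1-r)V(\omega0).\tag{4}$$

*Inequality (4) holds at $\omega$ for all $r$ if, for some $h>0$,*

$$V(\omega1)\le V(\omega0)-h\qquad\text{and}\qquad t(\omega)+V(\omega)\ge V(\omega0)+\varepsilon/h.\tag{5}$$

*Proof.* Under (4), lead plus credit is a supermartingale for every drop rule, which gives (3).

Conversely, let $V(\omega)$ be the supremum of the expected lead from $\omega$. It lies in $[0,m]$, because $\sigma=0$ is allowed. Using $r$ for one packet and then continuing almost optimally gives (4).

The last claim follows from $2\sqrt{\varepsilon r}\le\varepsilon/h+rh$. ∎

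We write $\langle X\rangle$ for the limit of $n^{-1}\sum_{i<n}E[X_i]$ under independent drops with probability $p$. Limits are taken along a subsequence on which $\langle t\rangle=\varepsilon u$ and the finitely many bounded averages in a proof converge.

Suppose that a bounded process moves from $x_i$ to a provisional value $\tilde x_{i+1}$, which is then clipped to give $x_{i+1}$. For bounded $F$, telescoping gives the *balance equation*

$$\langle F(\tilde x_{i+1})-F(x_i)\rangle=\langle F(\tilde x_i)-F(x_i)\rangle.\tag{6}$$

The left side is the mean drift before clipping. The right side is the mean effect of clipping.

### 3.3 The slack of TCP

The *AIMD sender* is the usual idealization of TCP congestion avoidance. It has a real window $w\in(0,W_R]$ and uses the gap $1/w$. It halves $w$ on a drop, and otherwise replaces $w$ by $\min(w+1/w,W_R)$.

**Proposition 1.** *Let $c=\sqrt2$.*

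*(a) The AIMD sender is friendly with $B=W_R/2$, that is, with $m=4$.*

*(b) If the cap is removed and the sender starts at $w=W_R$, its expected lead can reach $(1/2-o(1))W_R$ as $W_R\to\infty$.*

*(c) For large $W_R$, the capped sender started at $w=W_R$ is not friendly with any $m<2.003$.*

*Proof.* (a) Take $V=w/2$, in RTTs. The expected next credit is at most $w/2-rw/4+1/(2w)$. So (4) follows from $1/(2w)+rw/4\ge\sqrt{r/2}$.

(b) Fix $s>1$. Use $r=2s^2/w^2$ until the first time $\sigma$ at which $w\le\sqrt{W_R}$. Each packet adds $(s-1)/w$ to the lead. Hence the expected lead at $\min(\sigma,n)$ increases to $(s-1)X$, where $X=E\sum_{i<\sigma}1/w_i$. We may assume $X<\infty$.

The expected total decrease of $w$ is $s^2X$. The expected total increase lies between $(1-2s^2/W_R)X$ and $X$. Also $\sigma<\infty$ almost surely, since otherwise $w$ would converge and $\sum1/w_i$ would diverge. Therefore

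$$W_R-\sqrt{W_R}\le(s^2-1+2s^2/W_R)X.$$

The limiting lead is at least $(1-o(1))W_R/(s+1)$, and $s$ can be taken arbitrarily close to 1.

(c) Use $r=8/w^2$ until the tenth drop. Each packet adds $1/w=rw/8$ to the lead. By monotone convergence, the expected lead approaches one eighth of the expected sum of the windows at the ten drops.

The $i$-th of these windows is at least $2^{1-i}W_R$. Climbing from $0.5W_R$ to $0.55W_R$ takes at most $0.0275W_R^2+1$ packets, each dropped with probability at most $32/W_R^2$. For large $W_R$ the climb succeeds with probability at least $0.1$, so the second window has mean at least $0.505W_R$. The expected sum is therefore at least $(2-2^{-9}+0.005)W_R>2.003W_R$. ∎

Thus $m=4$ allows a sender to get as far ahead as an unrestricted TCP connection with the same window, and asymptotically no further.

## 4. Optimal send rate with rare drops

**Theorem 1.** *Let $\rho=1-\lambda-\lambda L$.*

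*(a) If $m=1$, then $u^*=1+\lambda$ for all $\lambda\le1$.*

*(b) If $m\ge2$ is an integer and $\lambda\le\lambda_0(m)$, then*

$$(1-\varepsilon)^m\rho^2\,\frac{\lambda^mL^{m-1}}{(m-1)!}\ \le\ \ell\ \le\ (1+\varepsilon)^{m-1}\Big(1+\frac{C\ln L}{L}\Big)\frac{\lambda^mL^{m-1}}{(m-1)!}.$$

*(c) If $m$ is not an integer and $\lambda\le\lambda_0(m)$, then*

$$(1-\varepsilon)\,\rho\,(\lceil m\rceil-m)\,\lambda^{\lfloor m\rfloor}\ \le\ \ell\ \le\ C\lambda^{\lfloor m\rfloor}.$$

*The constants $\lambda_0\in(0,1/4]$ and $C$ depend only on $m$. The lower bounds in (b) and (c) hold for all $\lambda\le1/4$.*

Equation (2) is the case $c=\sqrt2$, $m=4$. We first give two lemmas, then the lower bounds, then the senders.

### 4.1 A bound for all senders

Let $G(r)=2\sqrt{\varepsilon r}-\varepsilon$. This is the time per packet, beyond the minimum gap, that the square root law demands at drop probability $r$.

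**Lemma 2.** *Take any drop rule $r(\omega)$ and any weights $y(\omega)\in[0,1]$. Put*

$$\tilde y(\omega1)=y(\omega)\frac{r(\omega)}p,\qquad \tilde y(\omega0)=y(\omega)\frac{1-r(\omega)}q,\qquad I=\langle(y-\tilde y)_+\rangle .$$

*Then every friendly sender satisfies*

$$\varepsilon(u-1)\ge\langle y\,G(r)\rangle-mI.\tag{7}$$

*Proof.* Since $t\ge\varepsilon$ and $y\le1$, we have $t-\varepsilon\ge y(t-\varepsilon)$. By (4), at each history $\omega$,

$$t-\varepsilon\ge yG(r)+p\,(\tilde yV)(\omega1)+q\,(\tilde yV)(\omega0)-yV .$$

Now use $\tilde yV\ge yV-m(y-\tilde y)_+$ and average. The terms $yV$ telescope. ∎

Our weights are mostly built from the following process.

**Lemma 3.** *Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of a variable $\Lambda$ with mean 1 and $0<\Lambda_-\le\Lambda\le\Lambda_+$. Let $0<a\le b$, $x_0=a$ and $\tilde x_{i+1}=x_i\Lambda_{i+1}$, and let $x_{i+1}$ be $\tilde x_{i+1}$ clipped to $[a,b]$. Then $\langle(x-\tilde x)_+\rangle$ and $\langle(\tilde x-x)_+\rangle$ have a common value $I$, and*

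(i) $I\ge a\Lambda_-E[-\ln\Lambda]$;

(ii) $E[\Lambda\ln\Lambda]\,\langle x\rangle\ge I\ln(b/a)$;

(iii) $\operatorname{Var}(\Lambda)\,\langle x^2\rangle\le2b\Lambda_+I$.

*Proof.* Apply (6) four times. The choice $F(x)=x$ gives the common value.

For (i), take $F(x)=-\ln x$. The left side is $E[-\ln\Lambda]$. On the right, $\ln(x/\tilde x)\le(x-\tilde x)_+/(a\Lambda_-)$.

For (ii), take $F(x)=x\ln(x/a)-x$. The left side is $E[\Lambda\ln\Lambda]\langle x\rangle$. This $F$ is smallest at $a$ and has slope at least $\ln(b/a)$ above $b$.

For (iii), take $F(x)=x^2$ and use $\tilde x^2-x^2\le2b\Lambda_+(\tilde x-x)_+$. ∎

### 4.2 Lower bounds in Theorem 1

We use the constant rule $r=\varepsilon$, for which $G(r)=\varepsilon$. The weight is multiplied by $1/\lambda$ on a drop and by $\theta=(1-\varepsilon)/q$ on a delivery.

For (a), take $y\equiv1$. Then $I=q(1-\theta)=\varepsilon-p$, and (7) gives $u\ge1+\lambda$.

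Now let $m>1$ and $\lambda\le1/4$. Put $k=\lceil m\rceil-1\ge1$ and $z=\lambda^k$. Let $y$ be the process of Lemma 3 on $[z,1]$ with the two multipliers above, and put $A=I/\varepsilon$. Then (7) reads

$$u-1\ge\langle y\rangle-mA.\tag{8}$$

We have $E[-\ln\Lambda]=-pL+q\ln(1/\theta)\ge-pL+q(1-\theta)=\varepsilon\rho$, and $\theta\ge1-\varepsilon$. So Lemma 3(i) gives

$$A\ge(1-\varepsilon)\rho\,\lambda^k.\tag{9}$$

For integer $m$ and small $\lambda$, the two terms in (8) almost cancel. We carry out the cancellation exactly by splitting the weight.

**Labels.** Regard $y$ as a mass $y^{(0)}+\dots+y^{(k+1)}$ with labels $0,\dots,k+1$. Initially all the mass has label 0.

- On a delivery, multiply each part by $\theta$. Any mass added by clipping at $z$ gets label 0.
- On a drop, divide each part by $\lambda$ and raise its label by one, with maximum $k+1$. If the total exceeds 1, scale all parts down in proportion.

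We claim that

$$y^{(j)}>0\ \text{ implies }\ y\le z\lambda^{-j},\qquad 0\le j\le k.\tag{10}$$

This follows by induction. A delivery either sets $y=z$, or lowers $y$ and creates no label. A drop creates label $j$ only from label $j-1$, and it multiplies $y$ by at most $1/\lambda$.

Since $z\lambda^{-k}=1$, (10) shows that no scaling occurs on a drop that moves mass to a label $j\le k$. Using $q\theta=1-\varepsilon$ and $p/\lambda=\varepsilon$, we obtain

$$\begin{aligned}
\langle y^{(0)}\rangle&=(1-\varepsilon)\langle y^{(0)}\rangle+I,\\
\langle y^{(j)}\rangle&=(1-\varepsilon)\langle y^{(j)}\rangle+\varepsilon\langle y^{(j-1)}\rangle\qquad(1\le j\le k),\\
\langle y^{(k+1)}\rangle&\ge(1-\varepsilon)\langle y^{(k+1)}\rangle+\varepsilon\langle y^{(k)}\min(1,\lambda/y)\rangle .
\end{aligned}$$

Hence $\langle y^{(j)}\rangle=A$ for all $j\le k$, and (8) gives

$$u-1\ge(k+1-m)A+\langle y^{(k)}\min(1,\lambda/y)\rangle.\tag{11}$$

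With (9), the first term proves the lower bound in (c).

**The logarithm.** For integer $m$, the first term in (11) vanishes and we bound the second. Let $K=\lfloor L/\ln(1/\theta)\rfloor$, so that $\theta^K\ge\lambda$. From $\varepsilon(1-\lambda)\le\ln(1/\theta)\le\varepsilon/(1-\varepsilon)$ we get

$$\varepsilon(K+1)\ge(1-\varepsilon)L,\qquad q^K\ge1-pK\ge1-\frac{\lambda L}{1-\lambda}\ge\rho .$$

Call a word a *cluster* if it starts with a drop and contains exactly $k$ drops and at most $K$ deliveries. There are $\binom{K+k}{k}\ge(K+1)^k/k!$ clusters, and each has probability at least $p^kq^K$.

Suppose that a cluster with $s$ deliveries follows a time $i$ at which $y_i^{(0)}>0$. By (10), $y_i=z$. During the cluster the provisional weight stays between $z\theta^K/\lambda\ge z$ and $z\lambda^{-k}=1$, so it is never clipped. At the end, $y=\theta^s\ge\lambda$ and label $k$ holds a share $y_i^{(0)}/z$ of the mass. At that time, therefore,

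$$y^{(k)}\min(1,\lambda/y)\ge\lambda y_i^{(0)}/z .$$

This inequality is trivial when $y_i^{(0)}=0$.

At most one cluster ends at any given time, because it must start at the $k$-th most recent drop. Each cluster is independent of the weights that precede it. Summing over clusters,

$$\langle y^{(k)}\min(1,\lambda/y)\rangle\ge\frac{\lambda A}{z}\,p^kq^K\,\frac{(K+1)^k}{k!}\ge\lambda A\rho\,\frac{(1-\varepsilon)^kL^k}{k!}.$$

With (9) and $k=m-1$, this is the lower bound in (b).

NOTE: Only the rule $r\equiv\varepsilon$ was used. The lower bounds therefore hold even if (3) is required only at this one constant drop probability, at which the square root law gives $W_R/2$.

### 4.3 Upper bounds in Theorem 1

**The penalty sender.** Fix $h\in(0,1]$. Use the gap $\varepsilon/h$, and add a pause $h$ after each drop. Take the credit to be $m-h$ after a drop and $m$ otherwise. Then (5) holds, and

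$$u=1/h+\lambda h.\tag{12}$$

The choice $h=1$ completes (a). It also proves the upper bound in (c) when $m<2$.

**The strike sender.** Let $d=\lfloor m\rfloor\ge2$. This sender records drops as strikes and clears them as packets get through. It takes a full pause only for a drop that arrives when it already holds $d-1$ strikes.

Fix $0<\eta\le1/(2d)$ and $0<\alpha\le1/4$. Put $\nu=(d(1+\eta)-m)_+$, so that $\nu\le1/2$. Define

$$V_j=m-j(1+\eta)\quad(0\le j\le d-2),\qquad V_{d-1}=m-(d-1)(1+\eta)+\nu .$$

Then $V_{d-1}\ge1+\eta$, and the differences $H_j=V_{j-1}-V_j$ lie in $[1/2,5/4]$.

The state is $(j,v)$, where $j$ is the number of strikes. Either $(j,v)=(0,0)$, which is the initial state, or $1\le j\le d-1$ and $0\le v<H_j$. Write $f=\eta+(1-\alpha)v$. The rules are as follows.

- A delivery leaves the state $(0,0)$ unchanged.
- In any other state, a delivery adds $\varepsilon f/(1+f)$ to $v$. If the result is at least $H_j$, a strike is *cleared* and the state becomes $(j-1,0)$.
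- A drop changes the state to $(\min(j+1,d-1),\ \alpha v)$. This is a valid state because $\alpha v<1/2$.
- A drop incurs a pause $\nu$ if $j=d-2$, a pause $1+\eta$ if $j=d-1$, and no pause otherwise. Here $j$ is the value before the drop.
- The gap is $\varepsilon$ plus any pause just incurred.

**Friendliness.** Take the credit to be $V_j+v$ minus any pause just incurred. In state $(j,v)$ we then have $t+V=\varepsilon+V_j+v$, and

$$V_j+v\le V(\omega0)\le V_j+v+\frac{\varepsilon f}{1+f},\qquad V(\omega1)=V_j-(1+\eta)+\alpha v .$$

All credits lie in $[0,m]$, and (5) holds with $h=1+f$.

**Send rate.** Let $P_j$ be the long-run probability of holding $j$ strikes. Then

$$u-1=\lambda\,[\nu P_{d-2}+(1+\eta)P_{d-1}].\tag{13}$$

To bound $P_j$, measure the progress toward clearing a strike by

$$\Phi=\ln(f/\eta)+f-\eta .$$

It vanishes at $v=0$. Since $f\le3/2$, it never exceeds $\ln(1/\eta)+2$.

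When $j\ge1$, a delivery that clears no strike multiplies $f$ by $1+x$, where $x=(1-\alpha)\varepsilon/(1+f)\le\varepsilon$. It raises $\Phi$ by

$$\ln(1+x)+xf\ \ge\ \frac{x(1+f)}{1+\varepsilon}\ =\ \frac{(1-\alpha)\varepsilon}{1+\varepsilon}\ =:\ \chi .$$

A drop leaves $f$ at least $\alpha$ times its old value. It therefore lowers $\Phi$ by at most $\ln(1/\alpha)+2$.

Suppose the sender now holds $j\ge1$ strikes. Consider the packets since it was last in state $(0,0)$. Let them contain $n$ drops and $g$ clearing deliveries, so that $j\le n-g$. The clearings divide these packets into $g+1\le n-j+1$ stretches, each starting with $\Phi=0$. Summing the changes of $\Phi$ over the stretches, the number of non-clearing deliveries is at most

$$\frac{(g+1)(\ln(1/\eta)+2)+n(\ln(1/\alpha)+2)}{\chi}.$$

Adding the other $g+n\le2n/\chi$ packets, the total number is at most

$$N_{j,n}=\frac{(n-j+1)\ln(1/\eta)+n(\ln(1/\alpha)+6)}{\chi}.$$

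So, for some $n\ge j$, there are at least $n$ drops among the last $\lfloor N_{j,n}\rfloor$ packets. A union bound gives

$$P_j\le\sum_{n\ge j}\frac{(pN_{j,n})^n}{n!}.\tag{14}$$

In what follows, implied constants depend only on $m$, and $\lambda$ is small.

*Non-integer $m$.* Take $\alpha=1/4$ and $\eta=\min(1/2,\,m-d)/d$, so that $\nu=0$. Then $pN_{j,n}=O(n\lambda)$. Since $n^n/n!\le e^n$, (14) gives $P_{d-1}=O(\lambda^{d-1})$. By (13), $u-1=O(\lambda^d)$, which completes (c).

*Integer $m$.* Take $\eta=\lambda$ and $\alpha=1/L$, so that $\nu=m\lambda$. Then

$$pN_{j,j}=(1+\varepsilon)\lambda L\,\big(1+O(\ln L/L)\big),\qquad pN_{j,n}=O(n\lambda L).$$

The terms with $n>j$ in (14) sum to $O((\lambda L)^{j+1})$. Hence

$$P_{m-1}\le\frac{((1+\varepsilon)\lambda L)^{m-1}}{(m-1)!}\big(1+O(\ln L/L)\big),\qquad P_{m-2}=O((\lambda L)^{m-2}).$$

The second bound is trivial when $m=2$. Substituting in (13) completes (b), and with it Theorem 1. ∎

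NOTE: The logarithm has a simple origin. To run at full rate, each drop must cost at least one unit of credit, and credit is regained only if it costs strictly more. For integer $m$ there is no room for this margin. The sender pays for a margin $\lambda$ and lets it grow geometrically, which takes about $L/\varepsilon$ packets. A full pause then needs $m-1$ further drops within that span.

## 5. Optimal send rate at any drop probability

We now fix $p$ and $\varepsilon$ and let the slack grow. Let

$$D(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}q .$$

Define an exponent $\gamma>0$ on either side of the knee.

- For $\lambda<1/4$, let $\gamma=\min_{\varepsilon/4<r\le1}D(r)/G(r)$.
- For $1/4<\lambda<1$, let $\gamma$ be the positive root of $E\,e^{\gamma(\delta-h\xi)}=1$, where $h=\lambda^{-1/2}$ and $\delta=\varepsilon(1-1/h)$.

**Theorem 2.**

*(a) If $\lambda<1$ and $\lambda\ne1/4$, there is a constant $C'=C'(\lambda,\varepsilon)>0$ such that, for all $m\ge2$,*

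$$C'e^{-\gamma m}\le\ell\le e^{-\gamma(m-2)} .$$

*(b) If $\lambda=1/4$, then as $m\to\infty$,*

$$\ell=\frac q{2m}+O\Big(\frac{\ln m}{m^2}\Big).$$

*(c) For every $m\ge1$, $\ell=0$ if and only if $\lambda\ge1$.*

If $\lambda\ge1$, then (12) with $h=\lambda^{-1/2}$ gives $\ell=0$. The rest of (c) follows from (a), (b) and monotonicity in $m$. Sections 5.1 to 5.4 prove (a) and (b).

### 5.1 The bucket sender

Let $m\ge2$, fix $h\in(1,2]$, and put $\delta=\varepsilon(1-1/h)$. The sender keeps a debt $U\in[0,m-h]$, initially 0. After each packet it computes

$$\tilde U=U+h\xi-\delta$$

and clips it to obtain the new debt $U'$. The next gap is $\varepsilon+(\tilde U-U')_+$, and the first gap is $\varepsilon$.

Take the credit after that packet to be $m-U-h\xi\in[0,m]$, and the initial credit to be $m$. The next two possible credits are $m-U'$ and $m-U'-h$. So (5) reduces to $t\ge\varepsilon+\tilde U-U'$, which holds. The sender is therefore friendly.

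Let $Y$ be the mean amount clipped at the top, and $Z$ the mean amount clipped at zero. Then $Y\le ph$ and $Z\le\delta$. Equation (6) with $F(U)=U$ gives $Y-Z=ph-\delta$. Hence

$$\varepsilon u=\varepsilon+Y=\varepsilon/h+ph+Z.\tag{15}$$

### 5.2 Below the knee

The ratio $D/G$ tends to infinity as $r\downarrow\varepsilon/4$, and it is increasing near $r=1$. It therefore has an interior minimizer $r^*$. Put $h=G'(r^*)=\sqrt{\varepsilon/r^*}<2$ and $\delta=\varepsilon(1-1/h)$.

The tangent to $G$ at $r^*$ is $hr-\delta$. The convex function $D$ has the same value and slope as $\gamma G$ at $r^*$. Thus $D(r)\ge\gamma(hr-\delta)$ for all $r$. Taking $r=p$ shows that $\delta>0$, so $h>1$. Moreover,

$$\ln E\,e^{\gamma(h\xi-\delta)}=\max_r\,[\gamma(hr-\delta)-D(r)]\le0.\tag{16}$$

**Upper bound.** Use the bucket sender with this $h$, and apply (6) with $F(U)=e^{\gamma U}$. By (16), the left side is at most 0. The right side is at least $\gamma e^{\gamma(m-h)}Y-\gamma Z$. With (15), this gives

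$$u-1\le(1-1/h)\,e^{-\gamma(m-h)}\le e^{-\gamma(m-2)}.\tag{17}$$

**Lower bound.** Use the constant rule $r^*$. Let $y$ be the process of Lemma 3 on $[e^{-\gamma m-1},1]$, with multiplier $r^*/p$ on a drop and $(1-r^*)/q$ on a delivery.

Here $E[\Lambda\ln\Lambda]=D(r^*)=\gamma G(r^*)$. So Lemma 3(ii) gives $G(r^*)\langle y\rangle\ge(m+1/\gamma)I$. By (7), $\varepsilon(u-1)\ge I/\gamma$. By Lemma 3(i), $I$ is at least a positive constant times $e^{-\gamma m}$.

### 5.3 At the knee

Here $p=\varepsilon/4\le1/8$. Let $m\ge4$.

**Upper bound.** Use the bucket sender with $h=2$. Its provisional increment has mean 0 and variance $4pq=\varepsilon q$. Equation (6) with $F(U)=U^2$ gives $\varepsilon q\ge2(m-2)Y$. Hence

$$\ell\le\frac q{2(m-2)} .$$

**Lower bound.** Put $\kappa=2q/m\le1/2$. Start from $y=\kappa$, use the rule $r=p(1+\kappa/y)\le2p$, and clip the weights to $[\kappa,1]$.

The provisional weight is $y+\kappa$ on a drop and $y-\kappa p/q$ on a delivery. It lies in $[\kappa/2,2]$. Its increment has mean 0 and variance $p\kappa^2/q$. In particular, the mean amount clipped is $I$ at both ends.

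Equation (6) with $F(y)=y^2$ gives

$$p\kappa^2/q\ge2(1-\kappa)I.\tag{18}$$

Next take $F(y)=y\ln y$. The increment has mean 0, $F$ is convex, and $F''\ge1/(2y)$ on $[y,y+\kappa]$. So the left side of (6) is at least $p\kappa^2\langle1/y\rangle/4$. The right side is at most $I\,(F'(2)-F'(\kappa/2))=I\ln(4/\kappa)$. With (18), this gives $\langle1/y\rangle=O(\ln m)$.

Finally,

$$yG(r)=\varepsilon\big(\sqrt{y(y+\kappa)}-y\big)\ge\varepsilon\Big(\frac\kappa2-\frac{\kappa^2}{8y}\Big).$$

By (7) and (18),

$$u-1\ge\frac\kappa2-O(\kappa^2\ln m)-\frac{m\kappa^2}{8q(1-\kappa)}=\frac q{2m}-O\Big(\frac{\ln m}{m^2}\Big).$$

This proves (b).

### 5.4 Above the knee

Let $1/4<\lambda<1$ and $h=\lambda^{-1/2}\in(1,2)$. Then $ph=\varepsilon/h=\varepsilon\sqrt\lambda$ and $\delta=\varepsilon-ph\in(0,ph)$. The variable $\delta-h\xi$ has negative mean and takes a positive value, so the root $\gamma$ exists and is unique.

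**Upper bound.** By (15), the bucket sender has $u=2\sqrt\lambda+Z/\varepsilon$. Apply (6) with $F(U)=e^{-\gamma U}$. The left side is 0, and the right side is at least $\gamma Z-\gamma e^{-\gamma(m-h)}Y$. Since $Y\le ph\le\varepsilon$, we obtain $\ell\le e^{-\gamma(m-2)}$.

**Lower bound.** Let $\Lambda=e^{\gamma(\delta-h\xi)}$. Its values are $\Lambda_-$ on a drop and $\Lambda_+$ on a delivery. Let $x$ be the process of Lemma 3 on $[a,b]$, where $b=1/(2\Lambda_+)$ and $a$ is chosen below. Put

$$y=1-x,\qquad r=p\,\frac{1-\Lambda_-x}{1-x}.$$

Then $\tilde y=1-\tilde x\ge1/2$ for both outcomes, so $r\in(0,1)$. The quantity $I$ is the same in Lemmas 2 and 3.

Since $x\le1/2$, we have $0\le\sqrt{1-\Lambda_-x}-\sqrt{1-x}\le x$. Squaring gives

$$2\sqrt{(1-x)(1-\Lambda_-x)}\ge2-(1+\Lambda_-)x-x^2 .$$

Therefore

$$yG(r)=2ph\sqrt{(1-x)(1-\Lambda_-x)}-\varepsilon(1-x)\ge G(p)+(\delta-ph\Lambda_-)\,x-ph\,x^2 .$$

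Now $\delta-ph\Lambda_-=E[\Lambda\ln\Lambda]/\gamma$. Put $C_1=ph/\operatorname{Var}(\Lambda)$. Then (7) and Lemma 3(ii) and (iii) give

$$\varepsilon(u-2\sqrt\lambda)\ge I\,\big[\gamma^{-1}\ln(b/a)-C_1-m\big].$$

Choose $a=b\,e^{-\gamma(m+C_1+1)}$. The bracket then equals 1. By Lemma 3(i), $I$ is at least a positive constant times $e^{-\gamma m}$. This completes Theorem 2. ∎

### 5.5 Unknown drop probability

The senders above are tuned to $p$, although they stay friendly whatever the drops do. The tuning can be learned at no long-run cost.

**Proposition 2.** *For each $W_R$, $c$ and $B$, there is one friendly sender with $u=u^*(p)$ for every $p\in(0,1)$.*

*Proof.* Replacing $t$ by $\min(t,m+2)$ preserves (4), so we consider only gaps of at most $m+2$. Let $M_n(p)$ be the infimum of $E[T_n]$ over friendly senders. The continuation of a friendly sender after any history is friendly. Hence $E[T_{jn}]\ge jM_n(p)$ for every such sender, and so $M_n(p)\le n\varepsilon u^*(p)$.

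Send blocks of $1,2,3,\dots$ packets. Before block $n$, pause for a time $m$ and compute the drop frequency $\hat p$ observed so far (arbitrary for $n=1$). During the block, run a friendly sender whose expected time under $\hat p$ is within 1 of $M_n(\hat p)$.

Use that sender's credit inside the block, and credit 0 at the start of each block. Lowering a credit to 0 preserves (4) at the preceding history, and the pause restores (4) at the start of the block. The combined sender is therefore friendly.

By Pinsker's inequality, the laws of $n$ packets under $p$ and under $\hat p$ differ in total variation by at most $|\hat p-p|\sqrt{n/(pq)}$. The estimate uses $n(n-1)/2$ packets, so this distance has mean $O(n^{-1/2})$. Every sender considered takes at most $n(m+2)$ for the block. The expected duration of block $n$ is thus at most $M_n(p)+O(\sqrt n)$. Summing over the blocks gives $u\le u^*(p)$. ∎

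## 6. Comparison with the linear law

Take $c=\sqrt2$. The fraction lost in (1) is $\lambda(1+2/W_R)$. Table 1 gives the least loss for various slacks.

**Table 1. Unavoidable loss as $\lambda\to0$ and $W_R\to\infty$.**

| Slack (RTTs) | $m$ | Loss $\ell$ | Comment |
|---|---|---|---|
| $W_R/8$ | 1 | $\lambda$ | Agrees with (1) to first order |
| $W_R/4$ | 2 | $\sim\lambda^2L$ | Less slack than capped AIMD needs |
| $3W_R/8$ | 3 | $\sim\lambda^3L^2/2$ | |
| $W_R/2$ | 4 | $\sim\lambda^4L^3/6$ | Lead of unrestricted AIMD at window $W_R$ |
| $mW_R/8$ | not an integer | $\Theta(\lambda^{\lfloor m\rfloor})$ | No logarithm |

The linear law is thus the optimal law for a slack of $W_R/8$. By Proposition 1(c), capped AIMD needs more than twice that slack when $W_R$ is large. Its linear term can therefore be removed without weakening its guarantee at all.

The error term in Theorem 1(b) decays slowly, so we also give an explicit example. Take $W_R=44$ and $p=0.01\%$, two values that appear in [1]. Then $\lambda=0.0242$, and (1) predicts a loss of $2.5\%$.

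Use the bucket sender with $m=4$ and $h=4/3$, and put $\gamma=2.4$. Since $\lambda(e^{3.2}-1)<0.6$, we have $E\,e^{\gamma(h\xi-\delta)}\le1$. This is all that the proof of (17) needs. The loss is therefore at most $e^{-6.4}/4<0.05\%$.

The results have the following limits.

- They concern the congestion control rule alone. As in the derivation of (1), the sender reacts instantly and loss recovery is free. We say nothing about the timeout regime or saturated paths.
- A real retransmission can stall a window-limited sender for about one RTT. This adds a loss of order $pW_R=8\lambda/W_R$, which our model omits. It vanishes as $W_R\to\infty$ at fixed $\lambda$, and the constants in Theorem 1 are uniform in $W_R$.
- The lower bounds cover paced senders with delayed feedback, since these are special cases of section 3.1. The constructions are proved friendly only with immediate feedback.
- Our senders slow down by pausing. We impose no smoothness requirement, and adding one could only increase the loss.

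## 7. Conclusion

We have determined how far the linear law of [1] can be improved, in an idealized model, by a sender whose lead over the square root law is bounded. With the constant and slack that idealized TCP satisfies, the loss can be reduced from $\lambda$ to asymptotically $\lambda^4\ln^3(1/\lambda)/6$, and no further.

With more slack, the loss falls exponentially except at the knee. There it falls only as $q/(2m)$. For $c=\sqrt2$, the hardest point is therefore exactly the boundary $p_{\max}=2/W_R^2$ of the linear regime. No finite slack removes the loss for any $p<4p_{\max}$.

Two questions remain open: the sharp constant in Theorem 1(c), and the optimal sender when feedback delay and loss recovery are included.
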